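# Sharp thresholds for the normal approximation of kernel density derivative estimators in growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature significance tests rely on the asymptotic normality of kernel gradient and curvature estimators, which is known in fixed dimension. This paper lets the dimension $d$ grow. The kernel is normal. On the scale of the bandwidth matrix, the Hessian of the log density is assumed to have eigenvalues in a fixed compact subset of $(-\infty,2)$, and its gradient at the test point is $O(\sqrt d)$. Under these assumptions the total variation distance of the standardized gradient or curvature estimator from the normal law is determined, up to $O(d^{-1/4})$ and for every sample size, by the bias and a single Lindeberg ratio. Necessary and sufficient conditions follow for normality and for the chi-squared approximation of the Wald statistic. For the centred estimator the two conditions coincide for gradients and curvatures, and differ for every higher derivative. A corrected, fully data-based statistic remains approximately chi-squared as long as the Lindeberg ratio is at most one half.

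## 1. Introduction

Duong et al. (2008) extended the feature significance of Godtliebsen et al. (2002) to $d$-variate data. Their Theorems 1 and 3 assert that kernel gradient and curvature estimators are asymptotically normal, and their tests refer Wald statistics to chi-squared distributions. The dimension is arbitrary but fixed, so these results do not say how many observations a given dimension requires.

Later work on derivative estimators also fixes $d$. Chacón et al. (2011) treat derivatives of all orders, Strähl et al. (2018) obtain joint limit laws, and Calonico et al. (2018) give Edgeworth expansions. Eckle et al. (2018) and Liu et al. (2025) develop simultaneous tests.

Two lines of research allow $d$ to grow. The first gives general bounds for sums of random vectors in terms of third or fourth moments (Bentkus, 2003; Fang and Koike, 2020). These bounds concern convex sets, and when applied directly to kernel estimators they can require exponentially more data than is necessary. Total variation results are known for Wishart matrices and tensors (Bubeck and Ganguly, 2018; Rácz and Richey, 2019; De and Kunisky, 2026), whose summands carry no kernel weights.

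The second line is closest to this paper. Biroli and Mézard (2024) study the scalar density estimator for $n=e^{\alpha d}$, and describe normal and stable regimes in terms of the exponent $\alpha$. They build on limit theorems for sums of random exponentials (Bovier et al., 2002; Ben Arous et al., 2005), in which part of the variance disappears at the boundary of the normal regime.

We show that this loss of variance governs the whole vector of gradient or curvature estimates, in total variation, and we determine exactly how much loss can be tolerated. The results are pointwise and use the normal kernel. They allow general bandwidth matrices and a nonparametric class of densities with dependent coordinates. To our knowledge they are the first necessary and sufficient conditions for these estimators in growing dimension.

Section 2 gives the distributional results and Section 3 treats the tests. Section 4 computes the thresholds for normal data. Proofs of the theorems are in the Appendix.

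## 2. Kernel density derivative estimation

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. For a kernel $K$ and a positive definite matrix $H$, put $K_H(y)=(\det H)^{-1/2}K(H^{-1/2}y)$.

Fix a point $x$ and an order $r\ge1$. Let $\mathcal I$ be a set of multi-indices of order at most $r$ which contains all those of order $r$. Its size $p$ is of order $d^r$. Define

$$\psi_i=\big(\partial^\alpha K_H(x-X_i)\big)_{\alpha\in\mathcal I},\qquad \hat\theta=n^{-1}\sum_{i=1}^n\psi_i,\qquad \theta_H=\mathbb E\hat\theta,\qquad \Sigma=\operatorname{Var}\hat\theta,$$

and $S=\Sigma^{-1/2}(\hat\theta-\theta_H)$. The gradient estimator has $r=1$ and $p=d$. The curvature estimator has $r=2$ and $p=d(d+1)/2$. Enlarging $\mathcal I$ gives their joint law with the density estimator.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, and $d_{TV}$ for total variation distance. Further, $Z\sim N(0,I_p)$, and $\Phi$ is the standard normal distribution function.

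For fixed $L\ge1$ and $0<\kappa\le1$ we use the following conditions.

- **(A1)** $K$ is the standard normal density.
- **(A2)** $f$ is positive and $C^2$, and $-LI\le H^{1/2}(\nabla^{(2)}\log f)H^{1/2}\le(2-\kappa)I$ everywhere.
- **(A3)** $|H^{1/2}\nabla\log f(x)|\le L\sqrt d$.

The bandwidth need not tend to zero. Condition (A2) covers normal densities with covariance at least $H/L$. For bandwidths below a constant independent of $d$, it also covers products of logistic or Student densities, and mixtures of $N(a,I)$ densities with $|a|$ bounded. Condition (A3) holds at every critical point of $f$. The objects $n,f,H,x$ may all depend on $d$, and the constants in $O(\cdot)$ depend only on $r,L,\kappa$.

Put $Y_i=H^{-1/2}(X_i-x)$, and let $Y$ denote a generic copy. With $w(y)=e^{-|y|^2/2}$ and $N=n\mathbb Ew(Y)^2$, define

$$\delta=\frac{\mathbb E\,w(Y)^2\,1\{w(Y)^2\ge N\}}{\mathbb E\,w(Y)^2},\qquad \tau=\delta\sqrt{p/2}.\tag{1}$$

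The Lindeberg ratio $\delta$ is the share of $N$ due to points whose squared weight alone exceeds $N$. For large $d$ the sample is unlikely to contain such a point, so this share of the variance is not realized.

### 2.1. Kernel gradient and curvature estimation

**Theorem 1.** *Assume (A1)–(A3) and let $r\in\{1,2\}$. For any $\theta\in\mathbb R^p$ put $\beta=\Sigma^{-1/2}(\theta_H-\theta)$. Then, for every $n$,*

$$d_{TV}\big(\Sigma^{-1/2}(\hat\theta-\theta),Z\big)=2\Phi\Big(\tfrac12\sqrt{|\beta|^2+\tau^2}\Big)-1+O(d^{-1/4}).$$

*In particular, as $d\to\infty$ this distance tends to zero if and only if $|\beta|\to0$ and $d^{r/2}\delta\to0$. If $\tau\le d^{1/6}$, then also $d_{TV}(S,\sqrt{1-\delta}\,Z)=O(d^{-1/4})$.*

When $\theta$ is the true derivative, $\beta$ is the standardized bias. Duong et al. (2008) centre at the true derivative without stating a bias condition. Such a condition is needed in fixed dimension as well.

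### 2.2. Derivatives of higher order

From the third derivative onwards, one observation can be visible in $S$ while having almost no effect on $|S|^2$. The threshold then changes.

**Theorem 2.** *Assume (A1)–(A3), let $r\ge3$ and let $d\to\infty$. Then $d_{TV}(S,Z)\to0$ if and only if*

$$d^{\,r-3/2}(\log d)^{1/2}\,\delta\to0.$$

*The same condition is necessary and sufficient for $\sup_A|\mathbb P(S\in A)-\mathbb P(Z\in A)|\to0$, where $A$ ranges over convex sets.*

### 2.3. Fixed dimension and general kernels

For completeness we record what the method gives in the setting of Duong et al. (2008). This result is of a classical type; compare Bally and Caramellino (2016).

**Proposition 1.** *Fix $d$ and $f$, and let $\mathcal I$ consist of the multi-indices of order $r$. Suppose that $f$ is bounded, positive at $x$ and $C^1$ near $x$. Let $K$ be a $C^{r+2}$ probability density whose derivatives of order $r$ are bounded and square integrable. If $H\to0$ and $n(\det H)^{1/2}\to\infty$, then $d_{TV}(S,Z)\to0$.*

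## 3. Hypothesis tests for derivative estimators

We test $H_0:\theta_H=\theta$, a hypothesis about the smoothed density $K_H*f$. Feature significance corresponds to $\theta=0$. Let $d_K$ denote Kolmogorov distance.

### 3.1. The Wald test

With the exact covariance, the Wald statistic under $H_0$ is $W=|S|^2$.

**Theorem 3.** *Assume (A1)–(A3). For every $r\ge1$ and every $n$,*

$$d_K(W,\chi_p^2)=2\Phi(\tau/2)-1+O(d^{-1/7}).$$

*The test of fixed nominal level $\alpha$ has actual level $1-\Phi\{\Phi^{-1}(1-\alpha)+\tau\}+O(d^{-1/7})$, where the constant may also depend on $\alpha$.*

As $d\to\infty$, the chi-squared approximation therefore holds if and only if $d^{r/2}\delta\to0$. When it fails, the test is conservative. By Theorems 1 and 2, the approximation is equivalent to normality of $S$ in total variation precisely for $r=1,2$.

### 3.2. A corrected test

The unknown covariance and the missing variance can be handled together. We estimate the covariance without the observations nearest to $x$, and we delete the diagonal of the quadratic form, as Chen and Qin (2010) do for tests of means. Put

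$$\hat s=\Big\lceil(3r+2)\log d-\log\sum_{j}w(Y_j)^2\Big\rceil,\qquad \hat G=\sum_i\psi_i\psi_i^T\,1\{|Y_i|^2>\hat s\},$$

$$\widetilde W(\theta)=p+\sum_{i\ne j}(\psi_i-\theta)^T\hat G^{-1}(\psi_j-\theta).$$

If $\hat G$ is singular, set $\widetilde W(\theta)=p$.

**Theorem 4.** *Assume (A1)–(A3) and $\delta\le1/2$. For every $r\ge1$,*

$$d_K\big(\widetilde W(\theta_H),\chi_p^2\big)=O(d^{-1/7}).$$

*If $d\to\infty$ and $\beta=\Sigma^{-1/2}(\theta_H-\theta)$ satisfies $|\beta|^2/\sqrt p\to\infty$, then the test based on $\widetilde W(\theta)$ has power tending to one at every fixed level.*

### 3.3. Sample size requirements

Treat $n$ in (1) as a real number, and let $n_*$ be the value at which $\delta=1/2$. Lemma 3(a) below shows that $\Phi^{-1}(1-\delta)$ is of exact order $d^{-1/2}\log(n/n_*)$ as long as $|\log(n/n_*)|\le cd$.

Hence, for suitable constants $c,C>0$, the chi-squared approximation for $W$ requires $n\ge n_*e^{c\sqrt{d\log d}}$, and it holds when $n\ge n_*e^{C\sqrt{d\log d}}$. The corrected test is valid for $n\ge n_*$. It saves a factor that exceeds every power of $d$.

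## 4. Example: normal data

Let $f$ be standard normal, $x=0$ and $H=h^2I$ with $h$ bounded. Define $\gamma$ by

$$\log n=\frac d2\log\Big(1+\frac2{h^2}\Big)-\frac{d-\gamma\sqrt{2d}}{2+h^2}.$$

Since $\mathbb Ew(Y)^2=(1+2/h^2)^{-d/2}$, formula (1) gives $\delta=\mathbb P(\chi_d^2\le d-\gamma\sqrt{2d})$. This decreases in $\gamma$. By Cramér's moderate deviation theorem it is asymptotic to $1-\Phi(\gamma)$ for $0\le\gamma=O(\sqrt{\log d})$. With $\gamma_+=\max(\gamma,0)$, Theorems 1–4 give the following as $d\to\infty$.

1. The chi-squared approximation for $W$ holds if and only if $\gamma_+^2-r\log d+\log\log d\to\infty$. For $r\le2$ this is also the exact condition for $d_{TV}(S,Z)\to0$.
2. For $r\ge3$, $d_{TV}(S,Z)\to0$ if and only if $\gamma_+^2-(2r-3)\log d\to\infty$.
3. The corrected test is valid whenever $\gamma\ge1$.

The table compares requirements for the gradient when $h=1$. Duong et al. (2008) test only where the effective sample size $\sum_iw(Y_i)$ is at least 5.

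| Requirement | Critical value of $d^{-1}\log n$ |
|---|---|
| Expected effective sample size at least 5 | $\frac12\log2=0.347$ |
| Fourth-moment bound, applied directly | $\frac12\log(9/5)=0.294$ |
| Third-moment bound, applied directly | $\frac12\log(27/16)=0.262$ |
| Theorem 1 (necessary and sufficient) | $\frac12\log3-\frac13=0.216$ |

Normality thus sets in while the expected effective sample size is still exponentially small. The plug-in variance of Duong et al. (2008) cannot be used here, because its expectation is $\frac32(3/4)^{d/2}$ times the true variance.

## 5. Conclusion

Under (A1)–(A3), the ratio $\delta$ decides whether centred kernel derivative estimators are normal in growing dimension and whether their Wald tests have the nominal level. The error exponents are not claimed to be optimal. The cut-off $\hat s$ is chosen for the proof and has not been tuned for moderate $d$. Other kernels and simultaneous inference in growing dimension are not covered.

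## Appendix. Proofs

Conditions (A1)–(A3) are assumed except in Lemmas 5 and 6 and the proof of Proposition 1. Positive constants $c,C$ depend only on $r,L,\kappa$, and $d$ may be taken large. Put

$$\ell=\log d,\qquad \bar\delta=\max(\delta,d^{-r}),\qquad \omega=\bar\delta\sqrt{\ell/d},\qquad t_1=B\ell.$$

Here $B\ge4r+3$ depends only on $r$ and is fixed in the proof of Lemma 7. The symbol $\eta$ stands for a quantity $C\ell^Cd^{-1/2}$ and may change from line to line. *Negligible* means $O(d^{-A})$ for every fixed $A$.

### A.1. The tilted distribution

Let $g$ be the density of $Y$, and let $\mu(dy)=e^{-U(y)}dy$ be the probability measure proportional to $w^2g\,dy$. Write $\|\cdot\|_k$ for the $L^k(\mu)$ norm. By (A2) and (A3),

$$\kappa I\le\nabla^{(2)}U\le(L+2)I,\qquad|\nabla U(0)|\le L\sqrt d.$$

We use three known properties of such a measure.

- **(F1)** For locally Lipschitz $u$ of polynomial growth and $k\ge2$, $\|u-\mathbb E_\mu u\|_k\le C\sqrt k\,\|\nabla u\|_k$ (Bakry and Émery, 1985; Aida and Stroock, 1994).
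- **(F2)** Enlarging a Borel set $E$ by a distance $\epsilon$ increases $\Phi^{-1}(\mu(E))$ by at least $\sqrt\kappa\,\epsilon$ (Bakry and Ledoux, 1996).
- **(F3)** For a nonzero polynomial $q$ of degree at most $r$, $\mu(|q|\le\epsilon\|q\|_2)\le C\epsilon^{1/r}$ (Carbery and Wright, 2001).

The identity $\mathbb E_\mu Y^T\nabla U(Y)=d$ and the bounds on $U$ give $\mathbb E_\mu|Y|^2\asymp d$. Put $m=\mathbb E_\mu|Y|$. By (F1),

$$m\asymp\sqrt d,\qquad \|Y\|_k\le C\sqrt d\quad(k\le d),\qquad \mu(m/2\le|Y|\le2m)\ge1-e^{-cd}.\tag{2}$$

The coordinates of $\psi_i$ are $w(Y_i)$ times polynomials in $Y_i$ of degree at most $r$. A Fourier transform shows that these polynomials are linearly independent. Let the vector $Q$ be an orthonormal basis of their span in $L^2(\mu)$, and put

$$T(y)=|y|^2+\log N,\qquad \xi=e^{-T/2}Q,\qquad \xi_i=\xi(Y_i),\qquad \zeta_i=\xi_i-\mathbb E\xi_i,\qquad \bar S=\sum_i\zeta_i.$$

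Then $\psi_i$ is a fixed invertible linear image of $\xi_i$, and

$$ng(y)\,dy=e^{T(y)}\mu(dy),\qquad \delta=\mu(T\le0),\qquad n\mathbb E\xi_1\xi_1^T=I.$$

With $b=\sqrt n\,\mathbb E\xi_1$ we have $\operatorname{Var}\bar S=I-bb^T$. After a rotation of the basis, $S=(I-bb^T)^{-1/2}\bar S$.

The first lemma is an elementary Markov–Bernstein estimate, for which no novelty is claimed. See Eskenazis and Ivanisvili (2020) for the Gaussian case.

**Lemma 1.** *Let $q$ be a scalar or vector polynomial of degree $j\le2r$, and let $k\ge2$. Then*

$$\|\nabla q\|_2\le C\|q\|_2,\qquad \|q\|_k\le Ck^{j/2}\|q\|_2,\qquad |q(y)|\le C(\sqrt d+|y|)^j\|q\|_2.$$

**Proof.** Each vector inequality follows from the scalar one of the same degree by summing squares. For the second inequality this uses Minkowski's inequality in $L^{k/2}$.

Let $\mathcal Lq=\Delta q-\nabla U^T\nabla q$. Integration by parts gives

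$$\|\nabla q\|_2^2\le\|q\|_2\|\mathcal Lq\|_2,\qquad \|\mathcal Lq\|_2^2=\|\nabla^{(2)}q\|_2^2+\mathbb E_\mu\nabla q^T(\nabla^{(2)}U)\nabla q.$$

Induction on $j$ yields $\|\nabla q\|_2^2\le j(L+2)\|q\|_2^2$. The second inequality follows by induction from the first and (F1). For the third, write $q(y)$ as its Taylor expansion about $Y\sim\mu$ and take expectations. Then apply Cauchy–Schwarz, the first inequality and (2). □

For a Borel set $E$ write $D(E)=\mathbb E_\mu QQ^T1_E$.

**Lemma 2.**

*(a) $|Q(y)|\le C(\sqrt d+|y|)^r$ and $\|\nabla Q(y)\|_{op}\le C(\sqrt d+|y|)^{r-1}$.*

*(b) $\mu(|Q|^2<p/2)$ is negligible.*

*(c) If $\mu(E)\le\pi$ and $\pi\ge d^{-r-1}$, then $\|D(E)\|_{op}\le C\pi\ell^r$ and $|D(E)-\mu(E)I|\le\sqrt p\,\pi\eta$.*

*(d) If $\mu(E)\ge1/4$, then $D(E)\ge cI$.*

**Proof.** For (a), apply Lemma 1 to $u^TQ$ and its directional derivatives, where $|u|=1$.

For symmetric $A$, (F1), part (a) and Lemma 1 give

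$$\operatorname{Var}_\mu(Q^TAQ)\le C\,\mathbb E_\mu\|\nabla Q\|_{op}^2|AQ|^2\le Cd^{r-1}|A|^2.$$

Hence $\|Q^TAQ-\operatorname{tr}A\|_k\le Ck^r\sqrt{p/d}\,|A|$. Taking $A=I$ and $k$ large proves (b).

Hölder's inequality with $k=\ell$, applied to $(u^TQ)^2$ and to $Q^TAQ-\operatorname{tr}A$, proves (c). Part (d) follows from (F3). □

Put $F(t)=\mu(T\le t)$ and $z(t)=\Phi^{-1}(F(t))$. Also put $M(t)=n\mathbb P(T(Y)\le t)=\mathbb E_\mu e^T1\{T\le t\}$.

**Lemma 3.**

*(a) There is $c_0>0$ such that $c\le\sqrt d\,z'(t)\le C$ whenever $|z(t)|\le c_0\sqrt d$.*

*(b) For $t\le t_1$, $F(t)\le2\bar\delta$ and $M(t)\le Ce^t\omega$. Moreover $F(t_1)-\delta\le C\ell\omega$.*

*(c) For unit vectors $u$, $\sqrt n\,\mathbb E|u^T\xi_1|\le e^{-cd}$. In particular $|b|\le e^{-cd}$. If $\delta\le1/2$, then $n\ge e^{cd}$.*

**Proof.** (a) The set $\{T\le t\}$ is the ball $\{|y|^2\le s\}$ with $s=t-\log N$. By (2), $s\asymp d$ if $c_0$ is small. The lower bound now follows from (F2).

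For the upper bound let $\rho(y)=d-y^T\nabla U(y)$. It has mean zero under $\mu$, and $|\nabla\rho|\le C(\sqrt d+|y|)$. So $\|\rho\|_k\le C\sqrt{kd}$ for $2\le k\le d$. The divergence theorem gives

$$2sF'(t)=\mathbb E_\mu\rho1\{T\le t\}=-\mathbb E_\mu\rho1\{T>t\}.$$

Take $\pi=\min\{F(t),1-F(t)\}$ and $k=2+\log(1/\pi)$. Hölder's inequality gives $F'(t)\le C\pi\sqrt{k/d}$, and $\pi\sqrt k\asymp\Phi'(z(t))$.

(b) Let $\tilde F$ be $F$ clipped to $[d^{-r-1},1-d^{-r-1}]$. By (a), $\log\tilde F$ has Lipschitz constant $C\sqrt{\ell/d}$. Since $\tilde F(0)\le\bar\delta$, it follows for $t\le t_1$ that $F(t)\le2\bar\delta$ and $F(t)-F(t-1)\le C\omega$. Summing over unit intervals gives the other two bounds.

(c) Choose $t',t''$ with $z(t')=\epsilon\sqrt d$ and $z(t'')=2\epsilon\sqrt d$. By (a), $t''-t'\ge\epsilon d/C$. For a sufficiently small constant $\epsilon$,

$$n\ge e^{t''}\mu(T>t'')\ge e^{t''-3\epsilon^2d}\ge e^{t'+cd}.$$

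Thus $\mathbb P(T\le t')\le e^{t'}/n\le e^{-cd}$. By Cauchy–Schwarz and Lemma 1,

$$\sqrt n\,\mathbb E|u^T\xi_1|\le\mathbb P(T\le t')^{1/2}+C\mu(T>t')^{1/4}\le e^{-cd}.$$

Finally, $\delta\le1/2$ implies $t'>0$. □

Lemmas 1–3 give, for $0\le t\le t_1$ and $k=3,4$,

$$|D(T>t)-(1-\delta)I|\le\sqrt p\,\bar\delta\eta,\qquad \operatorname{tr}D(0<T\le t_1)\le p\bar\delta\eta,\tag{3}$$

$$n\mathbb E|\xi_1|^k1\{T(Y_1)>t\}\le Cp^{k/2}e^{-(k/2-1)t}.\tag{4}$$

If $\delta\le1/2$, then $F(t_1)\le2/3$. In that case $\{T\le t_1\}\subset\{|y|\le2m\}$, and $D(T>t)\ge cI$ for $t\le t_1$.

### A.2. Wald statistics

Markov's inequality shows that if $\mathbb E|R'-R|^k1_{\Omega'}\le\epsilon$ for an event $\Omega'$, then

$$d_K(R',N(0,1))\le d_K(R,N(0,1))+1-\mathbb P(\Omega')+2\epsilon^{1/(k+1)}.\tag{5}$$

We also use the bound $d_{TV}(\chi^2_k,N(k,2k))=O(k^{-1/2})$ of Sirazhdinov and Mamatov (1962).

Write $|\bar S|^2=V_0+V$, where $V_0=\sum_i|\zeta_i|^2$ and $V=\sum_{i\ne j}\zeta_i^T\zeta_j$. Let $\Omega$ be the event that $T(Y_i)>0$ for all $i$. Its complement has probability at most $M(0)\le\eta$.

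**Lemma 4.** *We have $\mathbb E|V_0-p(1-\delta)|1_\Omega\le p\bar\delta\eta$ and $\mathbb EV^2\le2p$. If $\delta\le1/2$, then*

$$d_K\Big(\frac{V}{(1-\delta)\sqrt{2p}},N(0,1)\Big)\le Cd^{-1/7}.$$

**Proof.** By Lemma 3(c), $V_0$ differs negligibly in $L^1$ from $\sum|\xi_i|^2$. By (3), the terms with $0<T\le t_1$ have total mean at most $p\bar\delta\eta$. The terms with $T>t_1$ have total mean $p(1-\delta)+O(p\bar\delta\eta)$, and by (4) their total variance is at most $Cp^2d^{-B}$. This proves the first claim.

The second holds because distinct unordered pairs in $V$ are uncorrelated and $n\operatorname{Var}\zeta_1\le I$.

For the third, let $\zeta_i'$ and $\zeta_i''$ be the centred versions of $\xi_i1\{T(Y_i)>0\}$ and $\xi_i1\{T(Y_i)>t_1\}$. Define $V'$ and $V''$ accordingly.

On $\Omega$ we have $\zeta_i=\zeta_i'-v/n$, where $v=\mathbb E_\mu e^{T/2}Q1\{T\le0\}$. Cauchy–Schwarz gives $|v|^2\le M(0)\le1$. On $\Omega$,

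$$V-V'=(1-1/n)\Big(|v|^2-2v^T\sum_i\zeta_i'\Big),$$

so $\mathbb E(V-V')^21_\Omega\le C$. Next, $V'-V''=\sum_{i\ne j}(\zeta_i'-\zeta_i'')^T(\zeta_j'+\zeta_j'')$. Its second moment is at most $8\operatorname{tr}D(0<T\le t_1)\le p\eta$.

Let $S''=\sum\zeta_i''$ and $\Gamma=\operatorname{Var}S''$. By Lemma 3(c), $\Gamma$ differs negligibly from $D(T>t_1)$. By (4), $V''-(|S''|^2-\operatorname{tr}\Gamma)$ has second moment at most $C$.

The theorem of Bentkus (2003) bounds the distance between $S''$ and $N(0,\Gamma)$ on convex sets by

$$Cp^{1/4}n\mathbb E|\Gamma^{-1/2}\zeta_1''|^3\le Cp^{7/4}d^{-B/2}\le1/d.$$

Finally, by (3), $Z^T\Gamma Z-\operatorname{tr}\Gamma-(1-\delta)(|Z|^2-p)$ has second moment at most $p\eta$. Repeated use of (5) with $k=2$ gives a total error $C\eta^{1/3}\le Cd^{-1/7}$. □

**Proof of Theorem 3.** The difference $W-|\bar S|^2$ is negligible in $L^1$.

Suppose first that $\tau>d^{1/6}$. Then $\bar\delta=\delta$, and Lemma 4 with Markov's and Chebyshev's inequalities gives

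$$\mathbb P(W>p-p\delta/2)+\mathbb P(\chi_p^2\le p-p\delta/2)\le\eta+C\tau^{-2}\le Cd^{-1/3}.\tag{6}$$

So the Kolmogorov distance is $1-O(d^{-1/3})$ and the level is $O(d^{-1/3})$, in agreement with both formulas.

If $\tau\le d^{1/6}$, then $\delta\le Cd^{-1/3}$, and

$$\frac{W-p}{\sqrt{2p}}+\tau=\frac V{\sqrt{2p}}+R,\qquad \mathbb E|R|1_\Omega\le d^{1/6}\eta.$$

By Lemma 4 and (5), $\mathbb P(W\le p+u\sqrt{2p})=\Phi(u+\tau)+O(d^{-1/7})$ uniformly in $u$. Both assertions follow. □

**Proof of Theorem 4.** The statistic is invariant under invertible linear maps, so we may replace $\psi_i$ by $\xi_i$. Then $\hat G=G_{\hat t}$, where $\hat t=\hat s+\log N$ and $G_t=\sum_i\xi_i\xi_i^T1\{T(Y_i)>t\}$.

The sum $R=\sum_ie^{-T(Y_i)}$ has mean one. Its terms with $T>\ell$ have total mean at least $1/3$ and total variance at most $1/d$. So $1/4\le R\le d$ with probability $1-O(1/d)$. On this event $\hat t$ belongs to the deterministic set

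$$\mathcal T=(\mathbb Z+\log N)\cap[(3r+1)\ell,(3r+2)\ell+3],$$

which has $O(\ell)$ elements.

For $t\in\mathcal T$ put $D_t=D(T>t)$. By (4), $\mathbb E|G_t-D_t|^2\le C/(pd)$. There is therefore an event $\Omega'$ of probability $1-O(\ell/d)$ on which $\hat t\in\mathcal T$ and $cI\le G_t\le2I$ for all $t\in\mathcal T$.

The matrix $\Xi=\sum_{i\ne j}\zeta_i\zeta_j^T$ satisfies $\mathbb E|\Xi|^2\le2p^2$. It also satisfies $\mathbb E\{\operatorname{tr}(A\Xi)\}^2\le2|A|^2$ for every fixed symmetric $A$. Using (3),

$$\mathbb E\Big|\widetilde W(\theta_H)-p-\frac V{1-\delta}\Big|1_{\Omega'}\le C\sum_{t\in\mathcal T}\Big\{\frac p{\sqrt{pd}}+\Big|D_t^{-1}-\frac I{1-\delta}\Big|\Big\}\le\sqrt p\,\eta.$$

Lemma 4 and (5) prove the first assertion.

For the second put $\bar\beta=(I-bb^T)^{1/2}\beta$. On $\Omega'$,

$$\widetilde W(\theta)-\widetilde W(\theta_H)=(1-1/n)\big(\bar\beta^T\hat G^{-1}\bar\beta+2\bar\beta^T\hat G^{-1}\bar S\big).$$

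The first term in the bracket is at least $|\bar\beta|^2/2$. Replacing $G_t$ by $D_t$ and summing over $\mathcal T$ as above shows that the second is $O_P(\ell|\bar\beta|)=o_P(|\bar\beta|^2)$. Hence $(\widetilde W(\theta)-p)/\sqrt p\to\infty$ in probability. □

### A.3. Normal approximation in total variation

The next lemma uses the integration by parts method of Malliavin calculus, which Bally and Caramellino (2016) apply to the central limit theorem.

**Lemma 5.** *Let $Y_i$ be independent with density $g$, and let $\xi:\mathbb R^d\to\mathbb R^p$ be $C^2$ with Jacobian $J$. Let $\chi:\mathbb R^d\to[0,1]$ be $C^1$ with compact support, near which $g$ is positive and $C^1$. Put $A=\chi JJ^T$, and suppose that $n\mathbb EA(Y)\ge\lambda I$ with $0<\lambda\le1$. Define*

$$a_1=n\mathbb E|A|^2,\qquad a_2^2=n\mathbb E|g^{-1}\operatorname{div}(g\chi J)|^2,\qquad a_3=n\mathbb E\chi|J||\nabla A|,$$

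*where the divergence is taken row by row. Then $R=\sum_{i\le n}\xi(Y_i)$ satisfies, for all $v$ and an absolute constant $C$,*

$$d_{TV}(R+v,R)\le C\lambda^{-2}\{a_1+(a_2+a_3)|v|\}.$$

**Proof.** Let $\Xi=\sum A(Y_i)$. Let $\vartheta\in[0,1]$ be a fixed smooth function of $|\Xi-\mathbb E\Xi|/\lambda$ which equals one below $1/4$ and zero above $1/2$. Then $\mathbb P(\vartheta\ne1)\le16a_1/\lambda^2$.

As a function of $\Xi$, the vector $\nu=\vartheta\,\Xi^{-1}v$ has norm and Lipschitz constant at most $C|v|/\lambda^2$. For smooth $\varphi$ with compact support and $|\varphi|\le1$,

$$\vartheta\,v^T(\nabla\varphi)(R)=\sum_i\chi(Y_i)\,\nu^TJ(Y_i)\nabla_{Y_i}\{\varphi(R)\}.$$

Integrating the $i$th term by parts in $Y_i$ gives

$$|\mathbb E\,\vartheta v^T(\nabla\varphi)(R)|\le\mathbb E\Big|\nu^T\sum_i\frac{\operatorname{div}(g\chi J)}g(Y_i)\Big|+\sum_i\mathbb E\,\chi(Y_i)|J(Y_i)||\nabla_{Y_i}\nu|.$$

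The first sum has independent centred terms, so the right side is at most $C\lambda^{-2}(a_2+a_3)|v|$. Apply this to $\varphi(\cdot+sv)$, integrate over $0\le s\le1$, and remove $\vartheta$. □

**Lemma 6.** *Let $P$ be a centred compound Poisson vector whose jump measure $\Pi$ is finite with bounded support, and put $D=\int uu^T\Pi(du)$. Let $Z$ be independent of $P$. For $\sigma>0$,*

$$d_{TV}(\sigma Z+P,\sigma Z)^2\le\iint\big(e^{u^Tv/\sigma^2}-1-u^Tv/\sigma^2\big)\Pi(du)\Pi(dv),$$

$$d_{TV}\big(\sigma Z+P,N(0,\sigma^2I+D)\big)\le\sigma^{-3}\int|u|^3\Pi(du).$$

**Proof.** Take $\sigma=1$, and let $\phi$ be the density of $Z$. Let $P_s$ have jump measure $s\Pi$. The derivative in $s$ of the density of $Z+P_s$ is a mixture of translates of

$$\int\{\phi(y-u)-\phi(y)+u^T\nabla\phi(y)\}\Pi(du)=\phi(y)\int\big(e^{u^Ty-|u|^2/2}-1-u^Ty\big)\Pi(du).$$

By Cauchy–Schwarz, the squared $L^1$ norm of this function is at most the stated double integral. Integrate over $0\le s\le1$.

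For the second bound, add an independent $N(0,(1-s)D)$ vector to $P_s$. This subtracts $\frac12u^T(\nabla^{(2)}\phi)u$ inside the braces. The Taylor remainder has $L^1$ norm at most $|u|^3$. □

**Lemma 7.** *For every $r\ge1$, if $\tau\le d^{1/6}$ then*

$$d_{TV}(S,\sqrt{1-\delta}\,Z)\le d^{1/6}\eta+Cd^{r-1}\omega.$$

**Proof.** Put $\sigma^2=1-\delta\ge1/2$, and note that $\sqrt p\,\bar\delta\le Cd^{1/6}$. We use the standard consequence of Pinsker's inequality

$$d_{TV}(N(0,\Gamma),\sigma Z)\le C|\Gamma-\sigma^2I|.$$

Together with Lemma 3(c), it allows us to work with $\bar S$ in place of $S$. Auxiliary normal vectors below are independent of everything else.

*Step 1: smoothing.* Let $\chi_0$ be a fixed smooth function rising from zero to one on $[0,1]$. For $0\le t_*\le t_1-1$ take

$$\chi(y)=\chi_0(T(y)-t_*)\,\chi_0(3m-|y|).$$

Here $J=e^{-T/2}(\nabla Q-Qy^T)$. For $q=u^TQ$ with $|u|=1$,

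$$n\mathbb E\,u^TAu=\mathbb E_\mu\chi|\nabla q-qY|^2\ge\frac{m^2}8\mathbb E_\mu q^21\{\chi=1,|Y|\ge m/2\}-C\ge1.$$

The last inequality uses Lemma 2(d), since the indicated set has measure at least $1/4$.

On the support of $\chi$, the vector $Q$, its first two derivatives, $\nabla\chi$ and $\nabla\log g$ are bounded by powers of $d$. Hence

$$a_1\le d^{C_1}e^{-t_*},\qquad a_2+a_3\le d^{C_1},$$

where $C_1$ depends only on $r$.

Take $t_*=(C_1+1)\ell$ and $\epsilon=d^{-C_1-r-1}$. Fix $B\ge4r+3$ so large that $t_*\le t_1-1$ and $\epsilon^{-3}p^{3/2}d^{-B/2}\le1/d$. Lemma 5 gives $d_{TV}(\bar S,\bar S+\epsilon Z)\le C/d$.

*Step 2: Poissonization.* Let $n'$ be an independent Poisson variable with mean $n$, and put $S^*=\sum_{i\le n'}\xi_i-n\mathbb E\xi_1$. Then

$$\mathbb E|S^*-\bar S|\le p^{1/2}n^{-1/4}+|b|,$$

which is negligible by Lemma 3(c). So $d_{TV}(\bar S+\epsilon Z,S^*+\epsilon Z)$ is negligible.

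For a constant $C_2$ chosen in Step 5, define $e^{t_0}=\max(C_2d^{r-1},\ell^rd^{r/2})$. The sets

$$E_0=\{T\le t_0\},\qquad E_1=\{t_0<T\le t_1\},\qquad E_2=\{T>t_1\}$$

split $S^*$ into independent centred compound Poisson vectors $S_0,S_1,S_2$.

*Step 3: distant observations.* By Lemma 6 and (4), $S_2+\epsilon Z$ is within $C/d$ of $N(0,D(E_2)+\epsilon^2I)$ in total variation. By (3), this law is within $d^{1/6}\eta$ of that of $\sigma Z$. It remains to compare $\sigma Z+S_0+S_1$ with $\sigma Z$.

*Step 4: nearest observations.* With probability at least $1-M(t_0)$ there is no point in $E_0$. Then $S_0=-v$, where $v=\mathbb E_\mu e^{T/2}Q1_{E_0}$. Cauchy–Schwarz gives $|v|^2\le M(t_0)\|D(E_0)\|_{op}$. By Lemmas 2(c) and 3(b), removing $S_0$ costs at most

$$C\{M(t_0)+\|D(E_0)\|_{op}\}\le C(e^{t_0}\omega+\ell^r\bar\delta)\le d^{1/6}\eta+Cd^{r-1}\omega.$$

*Step 5: intermediate observations.* Under $\mu\otimes\mu$ put

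$$R(y,y')=d^{-r/2}|Q(y)^TQ(y')|\,1_{E_1}(y)1_{E_1}(y').$$

Lemma 6 and the inequality $e^a-1-a\le a^2e^{|a|}$ give

$$d_{TV}(\sigma Z+S_1,\sigma Z)^2\le4d^r\,\mathbb E_{\mu\otimes\mu}R^2\exp(2e^{-t_0}d^{r/2}R).\tag{7}$$

On $E_1$ we have $|Q|\le Cd^{r/2}$, so $R\le Cd^{r/2}$. Conditioning on $y'$ and using Lemma 1 gives $(\mathbb ER^k)^{1/k}\le Ck^{r/2}$. Therefore $\mathbb E\exp(c_1R^{2/r})\le2$ for some $c_1>0$.

Where $R\le\ell^r$, the exponent in (7) is at most 2. This region contributes at most

$$Cd^r\ell^{2r}\mu(E_1)^2\le(d^{1/6}\eta)^2,$$

because $\mu(E_1)\le C\ell\omega$.

Where $R>\ell^r$, the exponent is at most $c_1R^{2/r}/4$. For $r=1$ this holds because $2R/\ell\le2R^2/\ell^2$. For $r\ge2$ it holds for large $C_2$, because $d^{1-r/2}R\le CR^{2/r}$. This region has probability at most $2e^{-c_1\ell^2}$, so its contribution is negligible by Hölder's inequality.

Adding the errors of the five steps proves the lemma. □

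**Proof of Theorem 1.** The vector in question is $S+\beta$.

Suppose that $\tau>d^{1/6}$. Consider the ball with centre $\beta$ and squared radius $p-p\delta/2$. By (6), it contains $S+\beta$ with probability $1-O(d^{-1/3})$. Among balls of a given radius the centred one has the largest standard normal probability, so by (6) it contains $Z$ with probability $O(d^{-1/3})$. The formula follows in this case.

Now let $\tau\le d^{1/6}$. Since $r\le2$, we have $d^{r-1}\omega\le d^{r/2}\omega\le d^{1/6}\eta$. Lemma 7 gives the last assertion of the theorem. It remains to compare $N(\beta,(1-\delta)I)$ with $N(0,I)$.

Rotate $\beta$ onto the first axis. The first coordinate and the squared norm of the remaining coordinates are sufficient for this pair of laws. Replace $\chi^2_{p-1}$ by its normal approximation, standardize, and restore unit variances. At a cost of $O(\delta+p^{-1/2})=O(d^{-1/3})$, the two laws become $N((|\beta|,-\tau)^T,I_2)$ and $N(0,I_2)$. Their distance is $2\Phi(\frac12\sqrt{|\beta|^2+\tau^2})-1$. □

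**Proof of Theorem 2.** Since $r/2\le r-3/2$, the stated condition implies $\tau\to0$. Sufficiency then follows from Lemma 7.

Conversely, suppose that the distance on convex sets tends to zero. Theorem 3 gives $\tau\to0$. Suppose that $d^{r-3/2}\sqrt\ell\,\delta\ge c_*>0$ along a subsequence. We separate $S$ from $Z$ by the convex function

$$\Psi(v)=\sup_{|y|\le2m}v^TQ(y).$$

This is an analogue of the operator norm test for a spiked tensor (Montanari et al., 2017).

By Lemma 2(a), $Q$ has Lipschitz constant $Cd^{(r-1)/2}$ on the ball $|y|\le 2m$. The Sudakov–Fernique inequality gives $\mathbb E\Psi(Z)\le Cd^{(r+1)/2}$. Also $\Psi$ has Lipschitz constant $Cd^{r/2}$, so $\operatorname{Var}\Psi(Z)\le Cd^r$. Thus $\mathbb P(\Psi(Z)\le a)\to1$ for $a=C_3d^{(r+1)/2}$ and a suitable constant $C_3$.

Put $e^{t_2}=d^{r-1}/C_4$ and

$$E=\{t_2-1<T\le t_2,\ |Q|^2\ge p/2\}\subset\{|y|\le2m\}.$$

For large $C_4$ we have $\xi^TQ\ge4a$ on $E$. For $t_2-1\le t\le t_2$ we have $d^{-r}\le\delta\le F(t)\le2\delta\le1/d$, so Lemma 3(a) gives $F'(t)\ge c\delta\sqrt{\ell/d}$. With Lemma 2(b),

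$$n\mathbb P(Y\in E)\ge e^{t_2-1}\mu(E)\ge cc_*.$$

Shrink $E$ so that $n\mathbb P(Y\in E)=\lambda:=\min(1,cc_*)$. Some $Y_i$ then lies in $E$ with probability at least $1-e^{-\lambda}$.

Given $Y_i\in E$, the centred variable $Q(Y_i)^T\sum_{j\ne i}\zeta_j$ has variance at most $Cd^r$. The probability that, for some $i$ with $Y_i\in E$, it exceeds $a$ in absolute value is therefore at most $C\lambda/d$. The vectors $\mathbb E\xi_1$ and $S-\bar S$ are negligible in $L^1$. Hence

$$\mathbb P(\Psi(S)>a)\ge1-e^{-\lambda}-o(1).$$

This contradicts convergence on the convex set $\{\Psi\le a\}$. □

**Proof of Proposition 1.** In this proof put $N=n(\det H)^{1/2}f(x)$, $k(y)=((\partial^\alpha K)(-y))_{\alpha\in\mathcal I}$ and $\xi=N^{-1/2}k$. Again $\psi_i$ is an invertible linear image of $\xi(Y_i)$. Let $\bar S$ be the centred sum of the $\xi(Y_i)$.

The function $ng/N$ is uniformly bounded and tends to one in $C^1$ on compact sets. Splitting at a large ball and using Cauchy–Schwarz gives $\sqrt n\,\mathbb E\xi(Y)\to0$. Hence $\operatorname{Var}\bar S\to\Gamma=\int kk^T$. Since $\sup|\xi|\to0$, Lindeberg's theorem gives $\bar S\to N(0,\Gamma)$ in distribution.

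For $u\ne0$ the function $u^Tk$ is nonzero, because the Fourier transform of $K$ does not vanish near the origin. Being square integrable, it is also nonconstant. So $\Gamma>0$, and $\int\chi(\nabla k)(\nabla k)^T>0$ when $\chi=1$ on a sufficiently large ball.

Lemma 5 now applies with $\lambda$ fixed, $a_1\to0$ and $a_2+a_3=O(1)$. It gives $\limsup d_{TV}(\bar S,\bar S+\epsilon Z)=O(\epsilon)$. For fixed $\epsilon$, Scheffé's lemma shows that $\bar S+\epsilon Z\to N(0,\Gamma+\epsilon^2I)$ in total variation. Let $\epsilon\to0$ and standardize. □
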